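# AN EXACT DUAL OF CUBIC ORDER FOR NONCONVEX QUADRATIC PROGRAMS, LINEAR IN THE OBJECTIVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dorn's duality theorem is extended to quadratic programs with an arbitrary symmetric matrix, $n$ non-negative variables, $m$ linear equations and any complementarity conditions. The dual has two scalar variables and one copositivity constraint, of order $O(n^2(n+m))$, in which the objective enters linearly. For exact duals of the same form, an order proportional to $(n/\log n)^3$ is necessary on a family of network flow problems. If any number of dual variables is allowed, a lower bound proportional to $(n/\log n)^{4/3}$ holds on a family of polytopes.

**1. Introduction.** Dorn [1] proved that a convex quadratic program has a solution exactly when its dual has one, and that the two values then agree. Exact duals have since been found for semidefinite programs [2] and second-order cone programs [3]. For nonconvex and mixed-binary quadratic programs, the closest counterpart is the copositive dual of Burer's reformulation [4], reduced to two variables in [5].

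That dual has no gap when the underlying polyhedron is bounded [6, 7] or the objective is convex [7]. However, Cifuentes, Dey and Xu [7] show that it can be infeasible when the primal has a solution, and unattained when the region is bounded. Attainment is known for particular problems, as in [8].

The objective enters Burer's dual linearly. Its coefficients can therefore be treated as unknowns, as robust optimization requires [9]. One can keep this property and obtain exactness by using a cone that depends on the constraints [10], or by listing all vertices and extreme rays, which gives a copositive matrix of exponential order. The polynomial-size formulations in [4, 11] describe the primal side and do not give dual attainment. This paper asks how large a copositive matrix is needed for a dual that is both exact and linear in the objective.

Sec. 5 gives such a dual of order $O(n^2(n+m))$, written explicitly from arbitrary real data. It needs no convexity, boundedness or constraint qualification. Sec. 7 shows that, for $m\le n$ and duals of the same form, this order is best possible up to a factor $O(\log^3 n)$. Sec. 8 proves a weaker, superlinear bound when any number of dual variables is allowed; the least order in that wider class is left open. Testing copositivity is co-NP-complete [12], and no fast algorithm is claimed.

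The construction draws on two older ideas: multipliers as variables of a smooth penalty function [13], and adjoint correction of first-order errors [14]. The lower bounds use a lemma of Dickinson and Hildebrand [15] and the factorization viewpoint of [16]. Neighborliness as an obstruction to small conic formulations comes from [17, 18].

**2. Notation.** Transposition is written with a prime. The vector of ones is $e$, the unit vectors are $e_j$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. Put $\langle M,X\rangle=\operatorname{trace}(M'X)$ and $x\circ u=\frac12(xu'+ux')$. For a subspace $L$, put $x\circ L=\{x\circ u:u\in L\}$.

Quadratic forms are identified with symmetric matrices. A matrix $H$ is *copositive* if $\xi'H\xi\ge0$ for all $\xi\ge0$. A *zero* of $H$ is a vector $\xi\ge0$ with $\xi'H\xi=0$.

**3. Copositive matrices.** Let $H$ be copositive, and let $\xi$ be a zero with support $S$. The first and second order conditions for a minimum give

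$$H\xi\ge0,\qquad (H\xi)_l=0\quad(l\in S),\qquad H_{SS}\ \text{positive semidefinite}. \tag{3.1}$$

The next lemma is due to Dickinson and Hildebrand [15]. A short proof is included.

**Lemma 1.** *Let $H$ be copositive and $G$ symmetric. Suppose that $(G\xi)_l=0$ whenever $\xi$ is a zero of $H$ and $(H\xi)_l=0$. Then $H_\eta=H+\eta G$ is copositive for all small $\eta>0$.*

*Proof.* If not, then by convexity $H_\eta$ is copositive for no $\eta>0$. Take a minimal index set $S$ whose principal submatrix has this property. As $\eta\to0$, non-negative unit vectors supported in $S$ on which $H_\eta$ is negative accumulate at a zero $\xi\neq0$ of $H$.

For small $\eta$, the hypothesis gives $H_\eta\xi\ge0$, and $H_\eta$ is copositive on every proper subset of $S$. Any $\zeta\ge0$ supported in $S$ equals $\lambda\xi+\zeta_1$, with $\lambda\ge0$ and $\zeta_1\ge0$ supported in a proper subset of $S$. Hence

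$$\zeta'H_\eta\zeta=\lambda(\lambda\xi+2\zeta_1)'H_\eta\xi+\zeta_1'H_\eta\zeta_1\ge0,$$

a contradiction. ∎

**4. A class of quadratic programs.** Problem I is

$$\text{Minimize:}\quad f(x)=\tfrac12x'Cx+p'x \tag{4.1}$$

subject to

$$Ax=b,\qquad x\ge0,\qquad x_jx_k=0\quad(\{j,k\}\in E). \tag{4.2}$$

Here $C$ is any real symmetric $n\times n$ matrix, $A$ is $m\times n$, and $E$ is a set of pairs of indices. The feasible set is denoted by $\Omega$. Dorn's problems, in equality form, are those with $E$ empty and $C$ positive semidefinite. A binary variable is obtained from $x_j+x_k=1$, $x_jx_k=0$.

The dual is built from two quadratic expressions, $Q$ and $R$, which depend only on (4.2). Index $\mathbb R^{n+1}$ by $0,\dots,n$ and put

$$B=\begin{pmatrix}-b&A\\1&e'\end{pmatrix},\qquad g=\begin{pmatrix}0\\1\end{pmatrix}\in\mathbb R^{m+1}.$$

Introduce a non-negative vector $z\in\mathbb R^n$ and, for each $i=1,\dots,n+1$:

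- non-negative vectors $u_i,\bar u_i\in\mathbb R^{n+1}$, and a non-negative matrix $W_i$ of order $n+1$;
- matrices $Y_i,\bar Y_i$ of size $(n+1)\times(m+1)$ and $U_i,\bar U_i$ of order $n+1$, each written as a difference of non-negative matrices: $Y_i=Y_i^+-Y_i^-$, and so on.

Let $\xi$ collect all these non-negative variables. Their number is

$$N_0=n+(n+1)^2(5n+4m+11). \tag{4.3}$$

Let $\tau$ be the sum of all entries of all the $u_i,W_i,Y_i^+,Y_i^-$. Define further linear functions of $\xi$ by

$$y=\sum_iu_i,\qquad \lambda_i=e'u_i,\qquad w_i=u_i+\bar u_i+W_ie,$$

$$a_i=(U_i^++U_i^-+\bar U_i^++\bar U_i^-)'e,\qquad \bar w_j=z_j+\sum_iw_{ij}\quad(1\le j\le n).$$

Now set

$$
\begin{aligned}
R(\xi)={}&\|Az-\tau b\|^2+\sum_{\{j,k\}\in E}\bar w_j\bar w_k+\sum_i a_i'w_i\\
&+\sum_i\Big(\|Bu_i-\lambda_ig\|^2+\|B\bar u_i-\tau g\|^2+\|BW_i-gy'\|^2\Big)\\
&+\sum_i\Big(\|Y_iB+U_i-\lambda_iI\|^2+\|\bar Y_iB+\bar U_i-\tau I\|^2\Big),
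\end{aligned}\tag{4.4}
$$

$$Q(\xi)=X+X'-yy',\qquad X=\sum_i\big[\lambda_iW_i-Y_i(BW_i-gy')\big]. \tag{4.5}$$

Thus $R$ is a copositive form, and every entry of $Q$ is a quadratic form in $\xi$. Let $\hat\Omega$ be the closure of $\{0\}\cup\{t(1,x):t\ge0,\ x\in\Omega\}$.

**Lemma 2.** *(a) For each $x\in\Omega$ there is $\xi\ge0$ with $R(\xi)=0$ and $Q(\xi)=\hat x\hat x'$, where $\hat x=(1,x)$.*

*(b) There is a constant $c$, depending only on (4.2), such that for each $\xi\ge0$ some $y^*\in\hat\Omega$ satisfies*

$$\|Q(\xi)-y^*y^{*\prime}\|\le cR(\xi).$$

The essential point in (b) is that the error has the size of $R$, although the residuals in (4.4) may have the size of $\sqrt R$.

*Proof.* (a) Consider the polytope of all $v\ge0$ with $Bv=g$ that are supported in the support of $\hat x$. It has dimension at most $n$ and contains $\hat x/e'\hat x$. By Carathéodory's theorem, $\hat x=\sum_{i=1}^{n+1}\lambda_iv_i$ with $\lambda_i\ge0$ and vertices $v_i$, repetitions being allowed.

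The columns of $B$ on the support of $v_i$ are independent. So there is a matrix $G_i$ with $G_iBe_j=e_j$ for every $j$ in that support. Put

$$u_i=\lambda_iv_i,\quad W_i=v_i\hat x',\quad Y_i=\lambda_iG_i,\quad U_i=\lambda_i(I-G_iB),$$

splitting signed matrices into their positive and negative parts. This determines $\tau$. Then put

$$\bar u_i=\tau v_i,\quad \bar Y_i=\tau G_i,\quad \bar U_i=\tau(I-G_iB),\quad z=\tau x.$$

Every term of (4.4) vanishes. Also $y=\hat x$ and $X=\hat x\hat x'$, so $Q=\hat x\hat x'$.

(b) Let $\delta=\sqrt{R(\xi)}$, and define

$$J=\{j\ge1:\bar w_j>\delta\},\qquad J_i=\{j\ge0:w_{ij}>\delta\}.$$

These sets have finitely many possibilities, so the constants implied by $O(\cdot)$ below depend only on (4.2). By (4.4), $J$ contains no pair of $E$, and $a_{ij}\le\delta$ for $j\in J_i$. Moreover $J_i\subseteq J\cup\{0\}$. Consider three conditions:

1. The system $Ax=b$, $x\ge0$ has a solution $x^0$ supported in $J$.
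2. For each $i$, the system $Bv=g$, $v\ge0$ has a solution $v_i$ supported in $J_i$.
3. For each $i$, the columns of $B$ indexed by $J_i$ are independent.

If the first fails, Farkas' lemma gives a vector $\pi$ with $\pi'b=1$ and $\pi'Ae_j\le0$ for $j\in J$. Since $z_j\le\delta$ outside $J$,

$$\tau=\pi'(\tau b-Az)+\pi'Az\le O(\delta).$$

If the second fails, the same argument applied to $\bar u_i$ gives $\tau=O(\delta)$. If the third fails, take a unit vector $d$ supported in $J_i$ with $Bd=0$. Then

$$\tau d=\bar U_id-(\bar Y_iB+\bar U_i-\tau I)d=O(\delta).$$

Every variable that occurs in $Q$ is at most $\tau$. In these three cases, therefore, $Q=O(\delta^2)$ and $y^*=0$ serves.

Suppose now that all three conditions hold, and put $y^*=\sum_i\lambda_iv_i$. For every $\eta>0$, the vector $y^*+\eta(1,x^0)$ is a positive multiple of some $(1,x)$ with $x\ge0$, $Ax=b$ and support in $J$. Hence $y^*\in\hat\Omega$.

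Let $\Delta_i=W_i-v_iy'$. Its rows outside $J_i$ are $O(\delta)$, and $B\Delta_i=BW_i-gy'=O(\delta)$. Condition 3 gives $\Delta_i=O(\delta)$. In the same way $u_i-\lambda_iv_i=O(\delta)$, so $y-y^*=O(\delta)$. The $i$th term of $X$ is

$$\lambda_iv_iy'+(\lambda_iI-Y_iB)\Delta_i=\lambda_iv_iy'+U_i\Delta_i+O(\delta^2).$$

Write $U_i\Delta_i$ as the sum over $j$ of column $j$ of $U_i$ times row $j$ of $\Delta_i$. For $j\in J_i$ both factors are $O(\delta)$. For $j\notin J_i$ the row is that of $W_i$, and the product has norm at most $a_{ij}w_{ij}\le\delta^2$. Thus $X=y^*y'+O(\delta^2)$, and

$$Q=y^*y^{*\prime}-(y-y^*)(y-y^*)'+O(\delta^2)=y^*y^{*\prime}+O(\delta^2).\qquad∎$$

**5. A duality theorem for nonconvex quadratic programs.** Put

$$M_\gamma=\begin{pmatrix}-\gamma&\frac12p'\\[2pt]\frac12p&\frac12C\end{pmatrix},$$

so that $\hat x'M_\gamma\hat x=f(x)-\gamma$. Problem II, in the two real variables $\gamma$ and $\sigma$, is

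$$\text{Maximize:}\quad\gamma \tag{5.1}$$

subject to

$$\langle M_\gamma,Q(\xi)\rangle+\sigma R(\xi)\quad\text{is a copositive form in }\xi. \tag{5.2}$$

The matrix of (5.2) has order $N_0$ and is jointly linear in $C,p,\gamma,\sigma$.

**Theorem 1 (Dual).** *For arbitrary real data in Problem I, a number $\gamma$ satisfies (5.2) with some $\sigma$ if and only if $f\ge\gamma$ on $\Omega$. Moreover:*

*(i) If $x_0$ solves Problem I, then Problem II has a solution with $\gamma=f(x_0)$.*

*(ii) If $(\gamma_0,\sigma_0)$ solves Problem II, then Problem I has a solution $x_0$ with $f(x_0)=\gamma_0$.*

*Proof.* (A) Suppose that (5.2) holds and $x\in\Omega$. Evaluating the form at the vector of Lemma 2(a) gives $f(x)-\gamma\ge0$.

(B) Suppose that $f\ge\gamma$ on $\Omega$. By homogeneity and continuity, $M_\gamma$ is non-negative on $\hat\Omega$. For any $\xi\ge0$, Lemma 2(b) gives

$$\langle M_\gamma,Q(\xi)\rangle\ge y^{*\prime}M_\gamma y^*-c\|M_\gamma\|R(\xi)\ge-c\|M_\gamma\|R(\xi).$$

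So (5.2) holds with

$$\sigma=c\|M_\gamma\|. \tag{5.3}$$

This proves the first assertion, and (i) follows from it.

(C) Let Problem II have a solution. Then $\Omega$ is not empty, for otherwise every $\gamma$ would be feasible by (B). By (A), $f$ is bounded below on $\Omega$, which is a finite union of polyhedra. A quadratic function bounded below on a non-empty polyhedron attains its infimum there [19]. Thus Problem I has a solution, and (i) gives equality of the values. ∎

It also follows that Problem II is infeasible exactly when Problem I is unbounded, and unbounded exactly when Problem I is infeasible.

**6. Computation of the variables.** A primal solution $x_0$ gives the dual solution $\gamma=f(x_0)$, with $\sigma$ from (5.3). One constant $c$ serves for all objectives.

In the other direction, let $(\gamma_0,\sigma_0)$ be optimal and take $\sigma>\sigma_0$. Any zero $\xi$ of the form (5.2) at $(\gamma_0,\sigma)$ has $R(\xi)=0$, so $Q(\xi)=y^*y^{*\prime}$ with $y^*\in\hat\Omega$. If $Q_{00}(\xi)>0$, the point

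$$x_j=Q_{0j}(\xi)/Q_{00}(\xi)\qquad(j=1,\dots,n)$$

lies in $\Omega$ and has $f(x)=\gamma_0$. By Lemma 2(a), every solution of Problem I arises in this way.

**7. The order of the dual.** A *linear dual of order $N$* for $\Omega$ is a problem

$$\text{Maximize }\gamma\quad\text{subject to}\quad\Phi(f-\gamma)+\Psi(w)\ \text{ copositive}. \tag{7.1}$$

Here $w$ is a real vector of further variables, and $\Phi,\Psi$ are linear maps into the symmetric matrices of order $N$. The map $\Phi$ acts on polynomials of degree at most two. Both maps may depend on the constraints in any way, but not on $f$.

The dual is *exact* if, for every $f$, each feasible $\gamma$ is a lower bound for $f$ on $\Omega$ and statement (i) of Theorem 1 holds. It is of *penalty type* if $w$ is a scalar $\sigma$ and $\Psi(\sigma)=\sigma R$ for some copositive $R$. Problem II is exact and of penalty type.

Until the end of this section, $\Omega$ is a cone $K=\{x\ge0:Ax=0\}$, and $(\Phi,R)$ is any exact dual of penalty type for it. A form $M$ that is non-negative on $K$ has minimum zero there. Hence

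$$M\text{ is non-negative on }K\iff\Phi(M)+\sigma R\text{ is copositive for some }\sigma. \tag{7.2}$$

For $\xi,\zeta\in\mathbb R^N$, define the symmetric $n\times n$ matrix $[\xi,\zeta]$ by

$$\langle M,[\xi,\zeta]\rangle=\xi'\Phi(M)\zeta\quad\text{for all symmetric }M.$$

**Lemma 3.** *Let $v_0,\dots,v_s$, with $s\ge1$, be non-zero points of $K$ with disjoint supports, whose union is $J$. Suppose that they span the space $L$ of solutions of $Ay=0$ supported in $J$. Then there are a vector $\xi\in\mathbb R^N$ and indices $l_1,\dots,l_s$ such that*

$$[e_{l_i},\xi]=v_0\circ p_i\qquad(i=1,\dots,s),$$

*where $p_i$ is a linear combination of $v_0,\dots,v_i$ with a non-zero coefficient on $v_i$.*

*Proof.* (A) Fix $x\in K$ with support $J$. Let $F_x$ be the cone of forms that are non-negative on $K$ and vanish at $x$. For $u\in L$ and small $\eta$, the points $x\pm\eta u$ lie in $K$. So every member of $F_x$ is orthogonal to $x\circ L$.

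Let $y_\perp$ be the component of $y$ orthogonal to $x$, and put

$$P(y)=\|y_\perp\|^2+(e'y)\sum_{j\notin J}y_j.$$

Then $P\in F_x$, and on $K$ it vanishes only at multiples of $x$.

Let $M$ be orthogonal to $x\circ L$, and write $y\in K$ as $\mu x+y_\perp$. The component $\tilde y$ of $y$ orthogonal to $L$ is $O(\sum_{j\notin J}y_j)$, because $L$ is the part of $\ker A$ on which these coordinates vanish. Therefore

$$y'My=2\mu x'M\tilde y+y_\perp'My_\perp=O(P(y)).$$

So $M$ plus a large multiple of $P$ lies in $F_x$. This proves

$$F_x^\perp=x\circ L. \tag{7.3}$$

The convex cone generated by the matrices $yy'$, $y\in K$, is closed. It therefore contains every symmetric $X$ that pairs non-negatively with all forms non-negative on $K$. For such an $X$,

$$\langle P,X\rangle=0\ \Longrightarrow\ X\text{ is a non-negative multiple of }xx'. \tag{7.4}$$

(B) Call $\xi\ge0$ a *lift* of a point $y\in K$ if $\xi'R\xi=0$ and $[\xi,\xi]=yy'$. We show that $x$ has a lift.

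Choose a copositive $H_1=\Phi(P)+\sigma R$, and put $H=H_1+R$. Every zero $\xi$ of $H$ is a zero of $R$ and of $H_1$. By (7.2) and (7.4), $[\xi,\xi]$ is a non-negative multiple of $xx'$. If some multiple is positive, rescaling gives a lift.

Otherwise every zero $\xi$ of $H$ is a zero of every copositive matrix $\Phi(M)+\sigma R$. Suppose that $(H\xi)_l=0$. Since $H_1\xi\ge0$ and $R\xi\ge0$, we have $(R\xi)_l=0$. By (3.1), $\langle M,[e_l,\xi]\rangle\ge0$ for all $M$ non-negative on $K$, with equality for $M=P$. So $[e_l,\xi]$ is a multiple of $xx'$.

Take a non-zero $u\in L$ orthogonal to $x$. Since $\langle x\circ u,xx'\rangle=0$, Lemma 1 applies to $H$ and $G=\Phi(x\circ u)$. It gives $P+\eta\,x\circ u\in F_x$ for some $\eta>0$, contrary to (7.3). Thus $x$ has a lift.

If $\xi$ is a lift of $x$ with support $S$, then (3.1) and (7.3) give

$$(R\xi)_l=0,\qquad[e_l,\xi]\in x\circ L\qquad(l\in S). \tag{7.5}$$

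(C) Take lifts $\xi_k$ of the points $x_k=\sum_{i=0}^sk^{-i}v_i$. Restrict $k$ to an infinite set on which the support $S$ of $\xi_k$ is constant. In this step all vectors of $\mathbb R^N$ are supported in $S$.

Consider the copositive matrices $\Phi(M)+\sigma R$ with $M\in F_{x_k}$ for some $k$. They include $R$, and by (3.1) their principal submatrices on $S$ are positive semidefinite. Let $\mathcal N$ be the common kernel of these submatrices. Some finite sum $H_0=\Phi(M_0)+\sigma_0R$ of the matrices has $\ker(H_0)_{SS}=\mathcal N$.

For $\nu\in\mathcal N$ and $l\in S$, we have $(R\nu)_l=0$, and $[e_l,\nu]\in x_k\circ L$ for every $k$. A non-zero quadratic form cannot have three non-proportional linear factors, so $[e_l,\nu]=0$.

The numbers $\xi_k'H_0\xi_k=x_k'M_0x_k$ are bounded, so the $\xi_k$ are bounded modulo $\mathcal N$. Pass to a subsequence that converges modulo $\mathcal N$ to a vector $\xi$. Since $\mathbb R^S_++\mathcal N$ is closed, we may take $\xi\ge0$. Then $\xi$ is a lift of $v_0$. Taking limits in (7.5), and using $\|x\circ u\|\ge\|x\|\|u\|/\sqrt2$, gives

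$$(R\xi)_l=0,\qquad[e_l,\xi]=v_0\circ\pi_l,\quad\pi_l\in L\qquad(l\in S). \tag{7.6}$$

By (7.5) and (7.6), the matrix $[\xi,\xi_k]$ lies in both $x_k\circ L$ and $v_0\circ L$. It therefore equals $\kappa_k\,v_0\circ x_k$ for some scalar $\kappa_k$. It tends to $v_0v_0'$, so $\kappa_k\to1$. Expanding it by (7.6) yields

$$\sum_{l\in S}(\xi_k)_l\,\pi_l=\kappa_kx_k. \tag{7.7}$$

(D) Write $\pi_l=\sum_i\pi_{li}v_i$. For $i\ge1$, let $M$ be the product of a coordinate in the support of $v_0$ and a coordinate in the support of $v_i$. This form is non-negative on $K$ and vanishes at $v_0$. By (3.1) and (7.6), $\langle M,v_0\circ\pi_l\rangle\ge0$. That is, $\pi_{li}\ge0$.

Let $\Gamma\subseteq\mathbb R^s_+$ be the polyhedral cone generated by the vectors $(\pi_{l1},\dots,\pi_{ls})$. By (7.7), it contains $(k^{-1},\dots,k^{-s})$ for arbitrarily large $k$. So in each of the finitely many inequalities $d'y\ge0$ defining $\Gamma$, the first non-zero entry of $d$ is positive.

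It follows that $\Gamma$ contains $(k^{-1},\dots,k^{-i},0,\dots,0)$ for large $k$. The generators are non-negative, so one of them vanishes after position $i$ and is positive in position $i$. Take its index as $l_i$. ∎

**Theorem 2 (Order).** *There is a constant $c_1>0$ with the following property. For infinitely many $n$, there is a network with $n$ arcs whose cone of non-negative flows has no exact linear dual of penalty type of order less than $c_1(n/\log n)^3$.*

For these cones $m\le n$, so Problem II has order $O(n^3)$.

*Proof.* (A) For an integer $h\ge4$, put

$$q=2^h,\qquad s=q/2,\qquad\ell=4h,\qquad r=qh^2.$$

The Beneš network is a layered directed graph with $q$ inputs, $q$ outputs and $O(qh)$ arcs. In it, every bijection from inputs to outputs is realized by node-disjoint paths [20, Sec. 3.2].

Our network has two components. The first is a chain of $r$ pairs of parallel arcs. The second consists of $\ell$ Beneš networks in series. The equations $Ax=0$ express conservation at all nodes except the sources and sinks. Thus $n=\Theta(qh^2)$, and it suffices to prove

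$$N\ge(qh)^3/8. \tag{7.8}$$

Since $q^4/2\ge(qh)^3/8$, we may assume $2N\le q^4=2^\ell$.

For a flow $y$, let $\alpha y\in\mathbb R^{2r}$ be its restriction to the first component. Let $\beta y\in\mathbb R^{q\ell}$ list the amounts entering the outputs of the $\ell$ Beneš networks. A word $\omega\in\{1,\dots,q\}^\ell$ selects one output of each network. Let $\chi(\omega)\in\{0,1\}^{q\ell}$ be its indicator vector.

A *configuration* consists of one of the $2^r$ paths $v_0$ through the first component, together with a sequence of words $\omega_1,\dots,\omega_s$, any two of which differ in every position. There are at least $(q/2)^{\ell s}$ such sequences.

For each configuration, choose node-disjoint paths $v_1,\dots,v_s$ through the second component with $\beta v_i=\chi(\omega_i)$. Regarded as unit flows, $v_0,\dots,v_s$ satisfy the hypotheses of Lemma 3. The lemma supplies a vector $\xi$ and a list $(l_1,\dots,l_s)$.

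(B) Some list is shared by a fraction at least $N^{-s}$ of the configurations. Retain only those configurations, and use this list to define a linear map on $\mathbb R^N$:

$$\Lambda\xi=\big(2\alpha[e_{l_i},\xi]\beta'\big)_{i=1}^s.$$

Since $\beta v_0=0$, the vector $\xi$ of a retained configuration satisfies

$$\Lambda\xi=\alpha v_0\otimes(\beta p_1,\dots,\beta p_s). \tag{7.9}$$

Call $v_0$ *good* if it is retained with a fraction at least $\frac12N^{-s}$ of the sequences. By averaging, a fraction at least $\frac12N^{-s}\ge2^{-\ell s}$ of the paths $v_0$ is good. A space of dimension $d$ contains at most $2^d$ vectors with entries 0 and 1. Hence the good paths supply at least

$$r-\ell s\ge r/2 \tag{7.10}$$

linearly independent vectors $\alpha v_0$.

(C) Fix a good $v_0$. Its retained sequences, arranged by their prefixes, form a tree of depth $s$ with at least $(q/4)^{\ell s}$ leaves. Descend from the root, always choosing a child with the most leaves. This gives a sequence $\omega_1^*,\dots,\omega_s^*$. If $d_i$ is the number of children of the prefix $\omega_1^*,\dots,\omega_{i-1}^*$, then

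$$\prod_id_i\ge(q/4)^{\ell s}.$$

Let $\rho_i$ be the dimension spanned by the vectors $\chi(\omega)$ of these $d_i$ children. Projection onto some $\rho_i$ coordinates is injective on their span. If $t_j$ of these coordinates belong to the $j$th Beneš network, then

$$d_i\le\prod_{j=1}^\ell(1+t_j)\le(1+\rho_i/\ell)^\ell.$$

The inequality of arithmetic and geometric means now gives

$$\sum_i\rho_i\ge s\ell(q/4-1).$$

Let $V$ be the span of $\chi(\omega_1^*),\dots,\chi(\omega_s^*)$, of dimension at most $s$. For each child $\omega$ at level $i$, choose a retained sequence through it. By Lemma 3, its tuple $(\beta p_1,\dots,\beta p_s)$, taken modulo $V$ in each place, has the shape

$$(0,\dots,0,\ \kappa\chi(\omega),\ *,\dots,*),\qquad\kappa\ne0,$$

with $\kappa\chi(\omega)$ in place $i$. This triangular shape shows that the tuples belonging to $v_0$ span a space of dimension at least

$$\sum_i(\rho_i-s)\ge s(qh-4h-q/2)\ge q^2h/4.$$

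By (7.9), independent vectors $\alpha v_0$ contribute independent subspaces to the image of $\Lambda$. With (7.10),

$$N\ge\operatorname{rank}\Lambda\ge\frac r2\cdot\frac{q^2h}4=\frac{(qh)^3}8,$$

which is (7.8). ∎

**8. Other classes of duals.** Theorem 2 also covers several copositive penalty terms with non-negative coefficients, since they can be replaced by their sum. For unrestricted $\Psi$, the following weaker bound holds. It shows that no dual of the form (7.1) and of order $O(n)$ is exact for all constraint sets.

**Theorem 3.** *There is a constant $c_2>0$ such that, for infinitely many $n$, some polytope $\{x\in\mathbb R^n_+:Ax=b\}$ has no exact linear dual of order less than $c_2(n/\log n)^{4/3}$, whatever the number of dual variables.*

*Proof.* (A) Let $r\ge4$ be a power of 2, and put $h=4\log_2r$ and $T=r^2/8$. Let $\theta_1,\dots,\theta_h$ be distinct primes, and put $D=(\theta_1\cdots\theta_h)^{r^2}$.

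Introduce variables $\beta\in[0,1]^h$. For each exponent $k$ in $\{0,\dots,r-1\}\cup\{r,2r,\dots,(r-1)r\}$, set $y_{k0}=1$ and impose, for $i=1,\dots,h$,

$$y_{k,i-1}=u_{ki}+v_{ki},\qquad y_{ki}=u_{ki}+\theta_i^kv_{ki},$$

$$0\le u_{ki}\le D(1-\beta_i),\qquad0\le v_{ki}\le D\beta_i.$$

With slack variables this is a polytope $\Omega$ of the required form, and $n=\Theta(r\log r)$.

Each binary $\beta$ determines exactly one point of $\Omega$. Call these $r^4$ points *marked*. At a marked point $y_{kh}=t^k$, where the numbers $t=\prod_i\theta_i^{\beta_i}$ are distinct. So every polynomial in $t$ of degree less than $r^2$ agrees on the marked points with a quadratic function.

Let $Z$ be a non-empty set of at most $2T$ marked points. Take a quadratic $\varphi_0$ that agrees with $\prod_{x\in Z}(t-t_x)^2$ on the marked points. By Hoffman's theorem [21], the distance to the solution set of a consistent linear system is at most a constant times the violation. Rounding $\beta$ therefore shows that each point of $\Omega$ is within $O(\sum_i\beta_i(1-\beta_i))$ of a marked point. Since $\varphi_0$ is Lipschitz on $\Omega$, for large $\mu$ the function

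$$\varphi_Z=\varphi_0+\mu\sum_i\beta_i(1-\beta_i)$$

has minimum zero on $\Omega$. Among the marked points it vanishes exactly on $Z$.

(B) Take an exact linear dual. Let $\mathcal C$ be the convex cone of pairs $(\varphi,w)$ for which $H=\Phi(\varphi)+\Psi(w)$ is copositive. Every such $\varphi$ is non-negative on $\Omega$, and every $\varphi_Z$ occurs.

For a marked $x$, choose a relative interior point $(\varphi_x,w_x)$ of the cone $\{(\varphi,w)\in\mathcal C:\varphi(x)=0\}$, and let $H_x$ be its matrix. Let $L_{x,l}$ be the span of those zeros $\xi$ of $H_x$ that have $(H_x\xi)_l=0$. For $(\varphi,w)\in\mathcal C$,

$$\varphi(x)=0\iff\text{row }l\text{ of }H\text{ is orthogonal to }L_{x,l}\text{ for every }l. \tag{8.1}$$

Indeed, if $\varphi(x)=0$, then $H_x-\eta H$ is copositive for small $\eta>0$. Applying (3.1) to this matrix and to $H$ gives the orthogonality. Conversely, the orthogonality and Lemma 1 make $H_x-\eta H$ copositive. Then $\varphi_x(x)-\eta\varphi(x)\ge0$, so $\varphi(x)=0$.

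(C) Suppose that $N^3\le T^2$. For each $l$, choose a set $Z_l$ of at most $N$ marked points whose spaces $L_{x,l}$ together span $\sum_xL_{x,l}$. Since $N^2+T\le r^4$, we can list $T$ marked points outside $\bigcup_lZ_l$.

Take the listed points in turn, and for each $l$ accumulate the sum of their spaces $L_{x,l}$. The $N$ sums have total dimension at most $N^2$. Hence some listed point $\bar x$ enlarges at most $N^2/T$ of them.

Let $Z$ consist of the predecessors of $\bar x$, together with $Z_l$ for each enlarged sum. If this set is empty, add one marked point other than $\bar x$. Then $\bar x\notin Z$,

$$|Z|\le T+N^3/T\le2T,\qquad\text{and}\qquad L_{\bar x,l}\subseteq\sum_{x\in Z}L_{x,l}\quad\text{for all }l.$$

By (8.1), $\varphi_Z(\bar x)=0$, a contradiction. Therefore $N>T^{2/3}=r^{4/3}/4$. ∎

**9. An application to elasticity.** Consider a statically determinate truss under a load with factor $\mu$, so that the bar forces do not depend on the cross-sectional areas $\alpha_j$. Let some joints touch rigid stops without pressure. Further displacements $d$ are then confined to a polyhedral cone $K$. In linearized buckling theory, the stability criterion is

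$$d'\Big(\sum_j\alpha_jK_j-\mu G\Big)d\ge0\qquad(d\in K), \tag{9.1}$$

where $K_j$ is the stiffness of bar $j$ per unit area and $G$ is the geometric stiffness.

After splitting free variables and adding slacks, Theorem 1 with $\gamma=0$ turns (9.1) into one copositivity constraint of cubic order, jointly linear in the areas, $\mu$ and $\sigma$. The largest admissible load for a given truss, and the least weight for a given load, are therefore values of linear programs over the copositive cone. The conversion preserves the set of admissible designs exactly, including those at the point of buckling.
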